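# A short proof of convergence for ISTA with an active set strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kowalski, Weiss, Gramfort and Anthoine showed that the iterates of their Active Set Iterative Shrinkage/Thresholding Algorithm (AS-ISTA) approach the solution set of the Lasso. Their proof is a reduction to the convergence theory of coordinate gradient descent. We give a direct proof from one inequality: an outer iteration does at least as well as any point of the whole space, up to half the squared $\ell_1$ distance from that point to the current iterate. The inequality is obtained by moving all the mass lying outside the active set onto the most correlated coordinate. No optimality condition and no external convergence theorem is needed. The same argument gives an $O(1/t)$ rate independent of the dimension, and it covers FISTA inner iterations and the $\ell_1/\ell_2$ norm.

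## 1 Introduction

Penalizing the $\ell_1$ norm has been a standard way to obtain sparse estimates since Basis Pursuit [1] and the Lasso [2]. Given $y\in\mathbb R^M$, $\Phi\in\mathbb R^{M\times N}$ and $\lambda\ge 0$, one solves

$$\min_{x\in\mathbb R^N}\ \mathcal F(x),\qquad \mathcal F(x)=\frac12\|y-\Phi x\|_2^2+\lambda\|x\|_1. \tag{1}$$

Proximal methods such as ISTA [3] and FISTA [4] update all the coordinates at each iteration. Active set methods, such as that of Roth and Fischer [5], solve a sequence of small problems instead. The AS-ISTA algorithm of Kowalski, Weiss, Gramfort and Anthoine [6] combines the two: it runs an arbitrary positive number of ISTA steps on an active set, which may then gain or lose coordinates.

The main result of [6], its Theorem 2, states that the distance from the iterates to the set of minimizers tends to zero. The proof checks the *Gauss-Southwell-r* rule by a case analysis. It then invokes the convergence results of Tseng and Yun [7], the convergence of ISTA, and a theorem from Polyak's book [8]. For a related working set method, Massias, Gramfort and Salmon [9, Appendix A] give a shorter reduction, which also leaves the convergence itself to [7].

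### 1.1 Contributions and organization of the paper

Section 2 proves the theorem of [6], under the same hypotheses, without the case analysis and without these three results. Section 3 collects consequences and extensions, which are not needed for the theorem.

Several ingredients come from earlier work. The quadratic majorant of $\mathcal F$ is that of Daubechies, Defrise and De Mol [3]. Placing mass on the most correlated coordinate is the idea behind the Frank–Wolfe method on the $\ell_1$ ball [10, 11], and our final recursion is standard for that method and for composite gradient methods [12]. Jarret, Fageot and Simeoni [13] combine explicit Frank–Wolfe steps with an inexact re-optimization on an active set.

The closest ideas concern models of $\mathcal F$ with a squared $\ell_1$ term. Nutini et al. [14] use them for greedy coordinate descent on smooth functions. Karimireddy et al. [15, Lemma 2] obtain an inequality like our Lemma 1 for the "good" steps of a modified single-coordinate method, and then count the other steps. Song et al. [16] and Moucer, Taylor and Bach [17] design algorithms that minimize such a model, and they exploit the sparsity of the resulting update. Our contribution is to observe that one explicit comparison vector gives the inequality for the unmodified AS-ISTA, at every outer iteration after the initial one.

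### 1.2 Notations

As in [6], we normalize $\|\Phi\|=1$ and denote by $\varphi_1,\dots,\varphi_N$ the columns of $\Phi$. We also write:

- $X^*$ for the set of minimizers of $\mathcal F$. It is nonempty, since $\mathcal F$ is coercive if $\lambda>0$ and (1) is a least squares problem if $\lambda=0$.
- $e_1,\dots,e_N$ for the canonical basis of $\mathbb R^N$.
- $P_{\mathcal A}$ for the projection that sets to zero the coordinates outside $\mathcal A\subseteq\{1,\dots,N\}$.
- $\mathcal T_\lambda(b)=\operatorname{sgn}(b)\max(|b|-\lambda,0)$ for soft-thresholding, that is, the minimizer of $s\mapsto\frac12(s-b)^2+\lambda|s|$. It acts on vectors coordinatewise.
- $\mathcal S_{\mathcal A}(x)=P_{\mathcal A}\mathcal T_\lambda\big(x+\Phi^*(y-\Phi x)\big)$ for the ISTA step restricted to $\mathcal A$, where $x$ is supported in $\mathcal A$.

## 2 AS-ISTA

### 2.1 The algorithm

Algorithm 1 restates [6, Algorithm 2].

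> **Algorithm 1: AS-ISTA**
>
> 1. Set $t=0$ and $x^{(0)}=0$. Choose $\mathcal A^{(0)}\subseteq\{k:|\langle\varphi_k,y\rangle|>\lambda\}$.
> 2. Choose $J^{(t)}\ge1$. Obtain $x^{(t+1)}$ from $x^{(t)}$ by $J^{(t)}$ applications of $\mathcal S_{\mathcal A^{(t)}}$.
> 3. Form the residual $z^{(t+1)}=y-\Phi x^{(t+1)}$.
> 4. Choose $a^{(t+1)}\subseteq\{k:|\langle\varphi_k,z^{(t+1)}\rangle|>\lambda\}$ and set
> $$\mathcal A^{(t+1)}=\operatorname{supp}(x^{(t+1)})\cup\Big\{\operatorname*{arg\,max}_{1\le k\le N}|\langle\varphi_k,z^{(t+1)}\rangle|\Big\}\cup a^{(t+1)}.$$
> 5. Increase $t$ by one and return to step 2.

**Remark 1.** *The integers $J^{(t)}$ need not be bounded, the sets $a^{(t)}$ may be empty, and ties in step 4 may be broken arbitrarily. The set $\mathcal A^{(0)}$ need not contain a most correlated coordinate, which is why Lemma 1 starts at $t=1$.*

### 2.2 Convergence

**Lemma 1.** *For every $t\ge1$ and every $u\in\mathbb R^N$, the iterates of Algorithm 1 satisfy*

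$$\mathcal F(x^{(t+1)})\le\mathcal F(u)+\frac12\|u-x^{(t)}\|_1^2. \tag{2}$$

*Proof.* Write $x=x^{(t)}$, $\mathcal A=\mathcal A^{(t)}$ and $g=\Phi^*(y-\Phi x)$. By step 4, $\mathcal A$ contains $\operatorname{supp}(x)$ and an index $k$ with $|g_k|=\|g\|_\infty$. Set

$$L(v)=\frac12\|y-\Phi x\|_2^2-\langle g,v-x\rangle+\lambda\|v\|_1,\qquad Q(v)=L(v)+\frac12\|v-x\|_2^2.$$

Since $\mathcal F(v)=L(v)+\frac12\|\Phi(v-x)\|_2^2$ and $\|\Phi\|=1$, we have $L\le\mathcal F\le Q$.

Minimizing coordinate by coordinate shows that $\mathcal S_{\mathcal A}(x)$ minimizes $Q$ among the vectors supported in $\mathcal A$. In particular $\mathcal F(\mathcal S_{\mathcal A}(x))\le Q(x)=\mathcal F(x)$. The same holds from any starting point supported in $\mathcal A$, so no inner step increases $\mathcal F$. Hence

$$\mathcal F(x^{(t+1)})\le\mathcal F(\mathcal S_{\mathcal A}(x))\le Q(v)\qquad\text{for every $v$ supported in $\mathcal A$.} \tag{3}$$

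Now move the mass of $u$ lying outside $\mathcal A$ onto the coordinate $k$:

$$v=P_{\mathcal A}u+m\operatorname{sgn}(g_k)\,e_k,\qquad m=\sum_{i\notin\mathcal A}|u_i|.$$

This vector is supported in $\mathcal A$, and

$$\begin{aligned}
\langle g,v\rangle&=\langle g,P_{\mathcal A}u\rangle+m\|g\|_\infty\ge\langle g,u\rangle,\\
\|v\|_1&\le\|P_{\mathcal A}u\|_1+m=\|u\|_1,\\
\|v-x\|_2&\le\|P_{\mathcal A}u-x\|_1+m=\|u-x\|_1,
\end{aligned}$$

where the last equality uses $\operatorname{supp}(x)\subseteq\mathcal A$. The first two lines give $L(v)\le L(u)\le\mathcal F(u)$. With the third, $Q(v)\le\mathcal F(u)+\frac12\|u-x\|_1^2$, and (3) concludes. ∎

**Theorem 1** ([6, Theorem 2]). *Every sequence generated by Algorithm 1 satisfies $\lim_{t\to\infty}\operatorname{dist}(x^{(t)},X^*)=0$.*

*Proof.* Fix $x^*\in X^*$ and let $\delta_t=\mathcal F(x^{(t)})-\mathcal F(x^*)$. For $t\ge1$ and $\theta\in[0,1]$, take $u=(1-\theta)x^{(t)}+\theta x^*$ in (2). By convexity,

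$$\delta_{t+1}\le(1-\theta)\delta_t+\frac{\theta^2}{2}\|x^{(t)}-x^*\|_1^2. \tag{4}$$

The choice $\theta=0$ shows that $\delta_t$ is nonincreasing, with a limit $\delta\ge0$.

If $\lambda>0$, then $\mathcal F$ is coercive, so $\|x^{(t)}-x^*\|_1$ is bounded by some $D$. Letting $t\to\infty$ in (4) gives $\delta\le\theta D^2/2$ for every $\theta\in(0,1]$, hence $\delta=0$. Thus the sequence is bounded and all its cluster points lie in $X^*$, which proves the claim.

If $\lambda=0$, then $\mathcal F$ and $X^*$ are invariant under translations by $\ker\Phi$. Replace each $x^{(t)}$ by its orthogonal projection $p^{(t)}$ onto $(\ker\Phi)^\perp$. This preserves the distance to $X^*$. It also preserves (2), as one sees by applying (2) to $u+x^{(t)}-p^{(t)}$. Since $\mathcal F$ is coercive on $(\ker\Phi)^\perp$, the same argument applies. ∎

## 3 Consequences and extensions

### 3.1 Rate of convergence

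**Corollary 1.** *If $\lambda>0$, then for all $t\ge2$,*

$$\mathcal F(x^{(t)})-\min\mathcal F\le\frac{2\|y\|_2^4}{\lambda^2(t+2)}.$$

*Proof.* No inner step increases $\mathcal F$, so $\lambda\|x^{(t)}\|_1$ and $\lambda\|x^*\|_1$ are at most $\mathcal F(0)=\frac12\|y\|_2^2$. We may therefore take $D=\|y\|_2^2/\lambda$. With $\theta=1$, (4) gives $\delta_2\le D^2/2$. If $\delta_t\le2D^2/(t+2)$, the usual Frank–Wolfe choice $\theta=2/(t+2)$ gives

$$\delta_{t+1}\le\frac{2D^2(t+1)}{(t+2)^2}\le\frac{2D^2}{t+3}.\qquad∎$$

### 3.2 FISTA inner iterations

The experiments of [6] also use FISTA in step 2. Starting from $\tilde x^{(0)}=x^{(t)}$, with $\mathcal A=\mathcal A^{(t)}$, the inner loop is then $\tilde x^{(1)}=\mathcal S_{\mathcal A}(\tilde x^{(0)})$ and

$$\tilde x^{(j+1)}=\mathcal S_{\mathcal A}(w^{(j)}),\qquad w^{(j)}=\tilde x^{(j)}+\beta_j(\tilde x^{(j)}-\tilde x^{(j-1)}),\qquad 1\le j<J^{(t)}.$$

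Its last iterate is $x^{(t+1)}$. The coefficients of [4] satisfy $\beta_1=0$ and $0\le\beta_j\le1$.

**Proposition 1.** *Lemma 1, Theorem 1 and Corollary 1 hold for this inner loop.*

*Proof.* We use a standard energy inequality for inertial methods (see, for example, [18]). Let $Q_j$ be the majorant $Q$ built at $w^{(j)}$ instead of $x$. It is $1$-strongly convex, and $\tilde x^{(j+1)}$ minimizes it among the vectors supported in $\mathcal A$. Therefore

$$\mathcal F(\tilde x^{(j+1)})+\frac12\|\tilde x^{(j+1)}-\tilde x^{(j)}\|_2^2\le Q_j(\tilde x^{(j)})\le\mathcal F(\tilde x^{(j)})+\frac{\beta_j^2}{2}\|\tilde x^{(j)}-\tilde x^{(j-1)}\|_2^2.$$

Summing over $1\le j<J^{(t)}$ gives $\mathcal F(x^{(t+1)})\le\mathcal F(\tilde x^{(1)})$. This is all that the previous proofs require of the inner steps after the first. ∎

### 3.3 Other regularizers

In the M/EEG application of [6], $x$ and $y$ are matrices and the penalty is the $\ell_1/\ell_2$ norm $\sum_i\|x_i\|_2$, where $x_i$ is the $i$-th row of $x$. All the proofs above carry over. One reads coordinates as rows, absolute values as Euclidean norms of rows, and $\|\cdot\|_2$ as the Frobenius norm. The vector $\operatorname{sgn}(g_k)e_k$ becomes the matrix whose only nonzero row is $g_k/\|g_k\|_2$, in position $k$, or the zero matrix if $g_k=0$.

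An extension to smooth convex losses and separable convex penalties is also mentioned in [6], without a formal statement. At that level of generality, step 4 must be adapted. Take $\Phi=I_2$, $y=(5,2)$, the penalty $\|x\|_1+\frac12\|x\|_2^2$, $\mathcal A^{(0)}=\{1\}$ and $a^{(t)}=\emptyset$. The restricted proximal gradient steps stay at $(2,0)$, because the residual $(3,2)$ always selects the first coordinate. The minimizer, however, is $(2,\frac12)$.

It suffices to select the new coordinate outside the support. Let

$$\mathcal F(x)=f(x)+\sum_{i=1}^N r_i(x_i),$$

where $f$ is convex with $1$-Lipschitz gradient and each $r_i:\mathbb R\to\mathbb R$ is convex with $r_i(0)=0$. Write $r_i'(0;\sigma)$ for the directional derivative at $0$. Let $\mathcal S_{\mathcal A}$ be the proximal gradient step of size $1$ restricted to $\mathcal A$.

At $x=x^{(t)}$ with $t\ge1$, put $I=\operatorname{supp}(x)$ and $g=-\nabla f(x)$. We require $\mathcal A^{(t)}$ to contain $I$ and, if $I^c\ne\emptyset$, the index $k$ of a pair $(k,\sigma)\in I^c\times\{\pm1\}$ minimizing $r_k'(0;\sigma)-\sigma g_k$.

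**Proposition 2.** *With this rule, if $\mathcal F$ is coercive, then $\operatorname{dist}(x^{(t)},X^*)\to0$.*

*Proof.* Take $L(v)=f(x)-\langle g,v-x\rangle+\sum_ir_i(v_i)$ and define $Q$ as before. We still have $L\le\mathcal F\le Q$, hence (3). For $s\ge0$, set

$$\rho(s)=\max_{1\le i\le N,\ \tau=\pm1}\big(r_i(\tau s)-s\,r_i'(0;\tau)\big).$$

This function is convex, nonnegative and zero at $0$, hence nondecreasing. Moreover $\rho(s)=o(s)$ as $s\to0$.

Given $u$, let $m=\sum_{i\notin I}|u_i|$ and $v=P_Iu+m\sigma e_k$. By convexity of the $r_i$ and the choice of $(k,\sigma)$,

$$\sum_{i\notin I}\big(r_i(u_i)-g_iu_i\big)\ge m\big(r_k'(0;\sigma)-\sigma g_k\big)\ge r_k(\sigma m)-g_k\sigma m-\rho(m).$$

Thus $L(v)\le L(u)+\rho(m)$. If $I^c=\emptyset$, this holds with $v=u$. In both cases, $m$ and $\|v-x\|_2$ are at most $\|u-x\|_1$. So (2) holds with the additional term $\rho(\|u-x^{(t)}\|_1)$ on its right-hand side.

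The proof of Theorem 1 then gives $\delta\le\theta D^2/2+\rho(\theta D)/\theta$ for all $\theta\in(0,1]$. Hence $\delta=0$, and we conclude as before. ∎

## 4 Conclusion

AS-ISTA converges because its active set contains the current support and a most correlated coordinate. Any competitor can then be moved into the active set without increasing the linearized objective or its $\ell_1$ distance to the current iterate. This analysis leaves two questions aside.

1. It credits only the first inner step with any progress, and makes no use of the coordinates in $a^{(t)}$. It therefore does not say how to tune $J^{(t)}$ and $a^{(t)}$, a problem raised in [6].
2. With FISTA inner iterations, it gives the same bound as with ISTA. A bound reflecting the acceleration observed in [6] would have to quantify the progress made within each inner loop.
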